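# How far does Thomas Bayes see? A sharp dichotomy for heat kernel priors observed through a window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian prior with covariance $e^{-t\Psi(L)}$ is built on a complete connected weighted Riemannian manifold of dimension at least two, without boundary. Here $L$ is the Laplacian and $\Psi$ is a Bernstein function. One draw is observed in a window, near which the geometry is known. If $\int_1^\infty\Psi(\omega^2)\omega^{-2}d\omega=\infty$, as for the heat kernel, any two non-isomorphic extensions of the known region give mutually singular laws. This requires no compactness and no condition on the spectrum or on the size of the window. If the integral is finite, as for Matérn priors, then for fixed $t$ all these laws are equivalent, with uniformly bounded Kullback–Leibler divergences.

In the first case, one statistic identifies every manifold with bounded point spectrum. The posterior on the geometry is then consistent, almost surely under the prior, if at most countably many candidates share each unbounded point spectrum. In the second case, the posterior never rules out a set of geometries of positive prior mass.

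**Keywords:** Bayesian nonparametrics · Heat kernel · Equivalence of Gaussian measures · Inverse problems

## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold with a measure $\mu$ and Laplacian $L$, and let $V$ be a small open subset. A function $f$ is drawn from a Gaussian prior on $\mathcal M$ and observed in $V$ only, in one of the following models.

1. *Gaussian white noise.* One observes $dY_i=f\,d\mu+dZ_i$ on $V$ for $1\le i\le n$, with independent white noises $Z_i$. This amounts to one observation at noise level $n^{-1/2}$.
2. *Fixed design regression.* One observes $Y_i=f(x_i)+\varepsilon_i$ for $1\le i\le n$. The sequence $(x_i)_{i\ge1}$ is dense in $V$, and the errors are independent standard normal.

Castillo, Kerkyacharian and Picard [6] proposed the heat kernel $e^{-tL}$ as the covariance of the prior, in order to fit the procedure to the geometry. They obtained adaptive rates on a known compact space. Matérn priors on manifolds were developed in [5]. Contraction rates need not reflect the geometry, since intrinsic and extrinsic priors can attain the same ones [21]. We ask how much geometry such a prior really carries. Can a statistician who knows only the surroundings of $V$ learn the rest of $\mathcal M$?

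The answer depends on the walk whose transition kernel serves as covariance. We consider all subordinated Brownian motions, that is, all covariances $e^{-t\Psi(L)}$ with $\Psi$ a Bernstein function. The dividing line is whether the walk has paths of infinite variation (Theorem 2).

- If it does, one draw in $V$ distinguishes without error between any two complete manifolds of dimension $d\ge2$ that agree near $V$ and differ elsewhere. The difference may lie in the topology, the metric or the measure.
- If it does not, the draw carries a bounded amount of information about the unknown region, uniformly over all such manifolds.

Singularity of Gaussian measures is the usual criterion of identifiability from one realization [23]. On compact manifolds it has been studied for the scalar parameters of Matérn and squared exponential fields, with the manifold known and entirely observed [17, 19]. See [4] for Matérn operators with variable coefficients. Here the parameter is the manifold itself, and most of it is unobserved.

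The closest geometric results come from inverse problems. The boundary control method recovers a manifold from normalized spectral data or from active wave measurements [2, 15]. Helin, Lassas, Oksanen and Saksala [13] treat local active measurements on complete manifolds. They also recover a non-trapping, compactly supported perturbation of Euclidean space from one wave driven by space-time white noise. Unnormalized spectral data and single passive measurements on closed manifolds are treated in [10, 11], under control and antipodal conditions on the observation set. We impose no such conditions, and we observe a static field.

We borrow from [13, 15] the recovery of a manifold from distance functions. The idea that norm comparisons can replace exact inner products in this method appears, for disjoint data, in [18, 25]. Our threshold is a logarithmic integral, as in Krein's criterion for predicting a stationary process [9].

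Section 2 describes the framework. Section 3 shows that, for walks of infinite variation, the restriction of the reproducing kernel Hilbert space (RKHS) to $V$ determines the Riemannian manifold. Section 4 states the dichotomy and proves its first half. Section 5 constructs a statistic common to all geometries, and Section 6 treats the posterior. Section 7 proves the second half of the dichotomy. The appendices contain two Fourier lemmas, the recovery of the metric and the recovery of the measure.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L^2$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Primes mark objects attached to a second manifold.

## 2 The geometrical framework

### 2.1 Patch and window

A *geometry* $\mathcal M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $d\ge2$, with a measure $\mu$ of smooth positive density. It need not be compact. Its distance is $\rho$ and its open balls are $B(z,R)$. The operator $L=-\mathrm{div}_\mu\nabla$ is essentially self-adjoint on $C_c^\infty(\mathcal M)$.

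We fix a connected weighted Riemannian manifold $U$, the *patch*. All geometries considered contain $U$ as an open subset, with its given metric tensor and measure. We write $\mathcal M\cong\mathcal M'$ if there is a measure-preserving isometry from $\mathcal M$ onto $\mathcal M'$ which is the identity on $U$.

The *window* $V$ is any nonempty open set with compact closure in $U$.

### 2.2 Waves

Put $C(\tau)=\cos(\tau\sqrt L)$. We use two classical facts, valid for $u\in\mathbb L^2(\mathcal M)$.

**(W1) Finite speed** [7]. The support of $C(\tau)u$ lies within distance $|\tau|$ of the support of $u$.

**(W2) Tataru's theorem** [24]. Let $O$ be a nonempty open set. If $C(\tau)u=0$ on $O$ for all $|\tau|<R$, then $u=0$ on $\{x:\rho(x,O)<R\}$.

For this global form of (W2), see [15] and the appendix of [13]. The weight only adds a time-independent first-order term, which the theorem allows. Data in $\mathbb L^2$ reduce to smooth data by mollification in $\tau$.

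Write $\delta(z,u)=\rho(z,\operatorname{supp}u)$, with $\delta(z,0)=\infty$. The two facts give
$$\delta(z,u)=\sup\{R\ge0:\ \text{on some neighbourhood of }z,\ C(\tau)u=0\text{ for all }|\tau|<R\}.\tag{1}$$

Let $O$ be open with compact closure in $U$. For small $r$, its closed $r$-neighbourhood $O_r$ is a compact subset of $U$, the same in every geometry. By (W1) and uniqueness for the Cauchy problem, we have the following.

**(W3) Locality.** If $\psi\in C_c^\infty(O)$ and $|\tau|\le r$, then $C(\tau)\psi$ is smooth, is supported in $O_r$, and does not depend on the geometry.

### 2.3 The walk and the prior

Fix a Bernstein function
$$\Psi(\lambda)=c_0\lambda+\int_0^\infty(1-e^{-s\lambda})\,\Lambda(ds),\qquad c_0\ge0,\quad\int(1\wedge s)\,\Lambda(ds)<\infty .$$
Then $e^{-t\Psi(L)}$ is the transition semigroup of a subordinated Brownian motion on $\mathcal M$. For $t>0$ and a white noise $\xi$ on $\mathbb L^2(\mathcal M)$, set
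$$Q_t=e^{-t\Psi(L)/2},\qquad W^t(\psi)=\xi(Q_t\psi),\quad\psi\in\mathbb L^2(\mathcal M).$$
Let $P_{\mathcal M,t}$ be the law of the restriction of $W^t$ to $V$, viewed as a random distribution.

We say that the walk has *infinite variation* if
$$\int_1^\infty\frac{\Psi(\omega^2)}{\omega^2}\,d\omega=\infty.\tag{IV}$$
By Fubini's theorem, (IV) holds exactly when $c_0>0$ or $\int(1\wedge\sqrt s)\,\Lambda(ds)=\infty$. This is the condition for the corresponding process in $\mathbb R^d$ to have paths of infinite variation [22, Sections 21 and 30].

### 2.4 Examples

*Heat kernel.* For $\Psi(\lambda)=\lambda$, condition (IV) holds. On a compact manifold $W^t$ is the prior of [6]. On $\mathbb R^d$ it is the squared exponential field.

*Stable walks.* For $\Psi(\lambda)=\lambda^{\alpha/2}$ with $0<\alpha\le2$, the field is always infinitely differentiable. Condition (IV) holds if and only if $\alpha\ge1$.

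*Matérn priors.* For $\Psi(\lambda)=\log(1+\ell^2\lambda)$, the covariance is $(1+\ell^2L)^{-t}$ and (IV) fails.

## 3 The RKHS seen through a window

In this section (IV) is assumed. Fix a small geodesic ball $V_0$ and a small $r>0$ with $(V_0)_r\subset V$.

### 3.1 Spectral multipliers inside the window

The following lemma is proved in Appendix A.

**Lemma 1.** *Assume (IV), and let $h$ be bounded and continuous on $[0,\infty)$. For each $k\ge1$ there is a finite sum $p_k(\omega)=\sum_jc_j\cos(\tau_j\omega)$, with $0\le\tau_j\le r$, such that*
$$\sup_{\omega\ge0}|h(\omega)-p_k(\omega)|\,e^{-\Psi(\omega^2)/k}\le2^{-k}.$$

Let $\psi\in C_c^\infty(V_0)$. By (W3), the function $\psi_k=p_k(\sqrt L)\psi$ belongs to $C_c^\infty(V)$ and does not depend on the geometry. In every geometry,
$$\|Q_t\psi_k-Q_th(\sqrt L)\psi\|\le2^{-k}\|\psi\|\qquad\text{for }k\ge2/t.\tag{2}$$
Hence, for every $\mathcal M$ and $t$,
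$$W^t\big(h(\sqrt L)\psi\big)=\lim_kW^t(\psi_k)\quad\text{almost surely}.\tag{3}$$
The right side is computed from the observation in $V$, without knowing $\mathcal M$ or $t$.

**Lemma 2.** *Assume (IV). Let $u\in\mathbb L^2(\mathcal M)$, $u'\in\mathbb L^2(\mathcal M')$ and $t>0$.*

*(i) If $Q_tu=Q_t'u'$ on $V$, then $h(\sqrt L)u=h(\sqrt{L'})u'$ on $V_0$ for every bounded continuous $h$.*

*(ii) If $Q_tu$ vanishes on a nonempty open subset of $\mathcal M$, then $u=0$.*

*Proof.* (i) Test the equality against $\psi_k$ and use (2). This gives $h(\sqrt L)Q_tu=h(\sqrt{L'})Q_t'u'$ on $V_0$. If $h$ has compact support, we may replace it by $h(\omega)e^{t\Psi(\omega^2)/2}$, which proves the claim for such $h$. The general case follows by truncation and dominated convergence.

(ii) Choose a patch and a window inside the given open set, and apply (i) with $\mathcal M'=\mathcal M$ and $u'=0$. Then $C(\tau)u$ vanishes on a fixed ball for all $\tau$, and (W2) gives $u=0$. ∎

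### 3.2 The RKHS determines the manifold

The RKHS of $W^t$ is $Q_t\mathbb L^2(\mathcal M)$. Let $\mathbb H_t(V)$ be the set of restrictions of its elements to $V$. In [6], the entropy of the RKHS is shown to reflect the covering numbers of $\mathcal M$. The next theorem recovers the whole Riemannian structure from the set $\mathbb H_t(V)$.

**Theorem 1.** *Assume (IV). If two geometries containing $U$ satisfy $\mathbb H_t(V)=\mathbb H_t'(V)$ for some $t>0$, then there is a Riemannian isometry from $\mathcal M$ onto $\mathcal M'$ which is the identity on $U$.*

The geometric step is proved in Appendix B.

**Proposition 1.** *Let $A:\mathbb L^2(\mathcal M)\to\mathbb L^2(\mathcal M')$ be a linear bijection such that*
$$\delta'(z,Au)=\delta(z,u)\qquad\text{for all }z\in V_0\text{ and all }u.\tag{4}$$
*Then there is a Riemannian isometry $F$ from $\mathcal M$ onto $\mathcal M'$ which is the identity on $U$.*

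*Proof of Theorem 1.* By Lemma 2(ii), the relation
$$Q_t'Au=Q_tu\quad\text{on }V\tag{5}$$
defines a linear bijection $A$. By Lemma 2(i), $C'(\tau)Au=C(\tau)u$ on $V_0$ for all $\tau$. Formula (1) gives (4), and Proposition 1 applies. ∎

## 4 Geometrical prior: singularity or equivalence

### 4.1 Main result

**Theorem 2.** *Let $\Psi$ be a Bernstein function, and let $U$ and $V$ be as in Section 2.1. Let $\mathcal M,\mathcal M'$ be geometries containing $U$.*

*(a) Suppose that (IV) holds. If $t=t'$ and $\mathcal M\cong\mathcal M'$, then $P_{\mathcal M,t}=P_{\mathcal M',t'}$. In every other case these laws are mutually singular.*

*(b) Suppose that (IV) fails. Then $P_{\mathcal M,t}$ and $P_{\mathcal M',t}$ are equivalent for every $t>0$, and*
$$\mathrm{KL}(P_{\mathcal M',t},P_{\mathcal M,t})\le C(U,V,\Psi,t)<\infty .$$
*The constant does not depend on $\mathcal M$ or $\mathcal M'$.*

**Remark 1.** Part (a) does not extend to all the metric spaces allowed in [6]. Attach to one end of a segment either two edges of length one or a loop of length two, and use the Kirchhoff Laplacian. Each graph has a reflection fixing the segment, and the even parts of the two Laplacians coincide. Functions supported on the segment are even, so the two priors have the same law there.

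We use the Feldman–Hájek theorem [3] in the following form. Let $P,P'$ be centred Gaussian laws with positive definite covariance forms $q,q'$ on $C_c^\infty(V)$. They are either singular or equivalent. They are equivalent if and only if the norms $\sqrt q$ and $\sqrt{q'}$ are equivalent and, on the completion for $q$, the form $q'$ is represented by $I+S$ with $S$ Hilbert–Schmidt. In that case, with $s_i$ the eigenvalues of $S$,
$$\mathrm{KL}(P',P)=\tfrac12\sum_i\big(s_i-\log(1+s_i)\big).\tag{6}$$

### 4.2 Recovering the time

**Lemma 3.** *Assume (IV). There is a measurable function $\hat t$ of the observation such that $\hat t=t$ almost surely under every $P_{\mathcal M,t}$.*

*Proof.* Fix a nonzero $\psi\in C_c^\infty(V_0)$. Let $\chi_k$ be continuous with values in $[0,1]$, equal to $1$ on $[0,k]$ and to $0$ beyond $k+1$. For rational $s>0$ put
$$X_{k,s}=W^t\big(\chi_k(\sqrt L)e^{s\Psi(L)/2}\psi\big)=\xi\big(\chi_k(\sqrt L)e^{(s-t)\Psi(L)/2}\psi\big).$$
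By (3), these are almost surely fixed measurable functions of the observation.

If $s\le t$, then $\mathbb E|X_{k+1,s}-X_{k,s}|\le k^{-2}\|L\psi\|$. So $\sup_k|X_{k,s}|<\infty$ almost surely.

If $s>t$, the variance of $X_{k,s}$ tends to infinity. Otherwise $\psi=Q_{s-t}u$ for some $u\in\mathbb L^2$. This contradicts Lemma 2(ii), because $\psi$ vanishes on an open set. So $\sup_k|X_{k,s}|=\infty$ almost surely.

Take $\hat t=\sup\{s\in\mathbb Q_{>0}:\sup_k|X_{k,s}|<\infty\}$, with $\sup\emptyset=0$. ∎

### 4.3 Proof of Theorem 2(a)

Equivalence of the norms will give the metric. The Hilbert–Schmidt condition will give the measure, through the following result, proved in Appendix C.

**Proposition 2.** *Let $\mathcal M,\mathcal M'$ be the same Riemannian manifold, of dimension $d\ge2$, with measures $\mu,\mu'$ that agree on $V_0$. Let $A:\mathbb L^2(\mu)\to\mathbb L^2(\mu')$ be bounded and invertible, and satisfy (4). Suppose that:*

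- *$Au=u$ on $V_0$ for all $u$;*
- *$L'Au=ALu$ for all $u\in C_c^\infty$;*
- *$A-(A^*)^{-1}$ is Hilbert–Schmidt.*

*Then $\mu=\mu'$.*

The first assertion of Theorem 2(a) is clear. Suppose now that the two laws are not singular. Then $t=t'$ by Lemma 3, and the laws are equivalent.

Their covariance forms are $\|Q_t\psi\|^2$ and $\|Q_t'\psi\|^2$. By Lemma 2(ii), $Q_tC_c^\infty(V)$ is dense in $\mathbb L^2(\mathcal M)$, and likewise for $\mathcal M'$. The Feldman–Hájek theorem therefore shows that $Q_t\psi\mapsto Q_t'\psi$ extends to a bounded invertible operator
$$J:\mathbb L^2(\mathcal M)\to\mathbb L^2(\mathcal M'),\qquad J^*J-I\ \text{Hilbert–Schmidt}.$$
Put $A=(J^*)^{-1}$. Then $J-A=A(J^*J-I)$ is Hilbert–Schmidt. For $\psi\in C_c^\infty(V)$,
$$\langle Q_t'Au,\psi\rangle=\langle Au,JQ_t\psi\rangle=\langle Q_tu,\psi\rangle .$$
So $A$ satisfies (5). As in Theorem 1, we obtain (4) and an isometry $F$, which we use to identify the two manifolds.

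Lemma 2(i) with $h=1$ gives $Au=u$ on $V_0$. The same lemma shows that the waves issued from $A(1+L)^{-1}u$ and from $(1+L')^{-1}Au$ both equal $C(\tau)(1+L)^{-1}u$ on $V_0$, for all $\tau$. By (W2),
$$A(1+L)^{-1}=(1+L')^{-1}A .$$
Thus $L'A=AL$ on the domain of $L$. Proposition 2 gives $\mu=\mu'$, so $\mathcal M\cong\mathcal M'$. ∎

## 5 What a single path determines

For an uncountable family, pairwise singularity does not by itself provide an estimator. We now construct one for a large class of geometries.

Let the *point spectrum* $\mathrm{Sp}(\mathcal M)$ be the closure of the set of $\mathbb L^2$-eigenvalues of $L$. It is empty for Euclidean and hyperbolic space. It is contained in $\{0\}$ for every geometry that contains a copy of the exterior of a Euclidean ball, with Lebesgue measure, whatever the rest of the manifold is. This follows from Rellich's theorem and (W2). For compact manifolds it is unbounded.

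**Theorem 3.** *Assume (IV). There is a measurable statistic $\mathcal S$ with countably many coordinates, depending only on $U,V,\Psi$, which under each $P_{\mathcal M,t}$ is almost surely equal to a constant $s(\mathcal M,t)$. If $s(\mathcal M,t)=s(\mathcal M',t')$, then*
$$t=t'\qquad\text{and}\qquad\mathrm{Sp}(\mathcal M)=\mathrm{Sp}(\mathcal M').$$
*If in addition $\mathrm{Sp}(\mathcal M)$ is bounded, then $\mathcal M\cong\mathcal M'$.*

*Proof.* The idea is to compute a quadratic variation in the frequency variable.

**Step 1, a time-changed Brownian motion.** Let $\mathcal D\subset C_c^\infty(V_0)$ be countable and dense in $\mathbb L^2(V_0)$. For $\psi\in\mathcal D$, let $\sigma_\psi$ be the spectral measure of $\sqrt L$ at $\psi$. Set
$$X_\psi(\omega)=W^t\big(\mathbf 1_{[0,\omega]}(\sqrt L)\psi\big),\qquad v_\psi(\omega)=\int_{[0,\omega]}e^{-t\Psi(y^2)}\,d\sigma_\psi(y),$$
both being zero for $\omega<0$. The Gaussian process $X_\psi$ has independent increments and variance function $v_\psi$. It therefore has a right-continuous version distributed as $\beta\circ v_\psi$, with $\beta$ a Brownian motion. Almost surely, its jumps occur exactly at the atoms of $\sigma_\psi$.

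The average $k\int_\omega^{\omega+1/k}X_\psi$ equals $W^t(h(\sqrt L)\psi)$ for a bounded continuous $h$ depending only on $\omega$ and $k$. It tends to $X_\psi(\omega)$ as $k\to\infty$. By (3), the values $X_\psi(\omega)$ at rational $\omega$ are almost surely fixed measurable functions of the observation.

**Step 2, the statistic.** Let $a<b$ be rational. If $X_\psi$ is not uniformly continuous on $\mathbb Q\cap[a,b]$, put $\hat v_\psi(a,b)=-1$. Otherwise let $\hat v_\psi(a,b)$ be the upper limit of the sums of its squared increments along the dyadic subdivisions of $[a,b]$.

By Lévy's theorem, Brownian quadratic variation converges almost surely along nested partitions with vanishing mesh [20, Chapter II]. Hence, almost surely,
$$\hat v_\psi(a,b)=\begin{cases}-1&\text{if }\sigma_\psi\text{ has an atom in }(a,b],\\ v_\psi(b)-v_\psi(a)&\text{otherwise.}\end{cases}$$
Let $\mathcal S$ consist of $\hat t$ and all the $\hat v_\psi(a,b)$.

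**Step 3, identification.** By (W2), no nonzero eigenfunction vanishes on $V_0$. So $\omega^2$, with $\omega\ge0$, is an eigenvalue exactly when $\omega$ is an atom of some $\sigma_\psi$. Thus $s(\mathcal M,t)$ determines $t$ and $\mathrm{Sp}(\mathcal M)$.

Suppose that $s(\mathcal M,t)=s(\mathcal M',t)$ and that the common point spectrum is bounded. Then $\sigma_\psi$ and $\sigma_\psi'$ agree outside a compact set, so
$$\int\cos(\tau\omega)\,d(\sigma_\psi-\sigma_\psi')(\omega)=\langle C(\tau)\psi,\psi\rangle-\langle C'(\tau)\psi,\psi\rangle$$
extends to an entire function of $\tau$. By (W3) it vanishes for $|\tau|\le r$. Hence $\sigma_\psi=\sigma_\psi'$.

The variances of $W^t(\psi)$ therefore agree for $\psi\in\mathcal D$, and by density for all $\psi\in\mathbb L^2(V_0)$. The two fields have the same law in $V_0$. Theorem 2(a), applied with this window, gives $\mathcal M\cong\mathcal M'$. ∎

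## 6 Posterior on the geometry

Let $(\mathcal M_\theta)_{\theta\in\Theta}$ be geometries containing $U$, with $\mathcal M_\theta\not\cong\mathcal M_{\theta'}$ for $\theta\ne\theta'$. We assume that $\Theta$ is a Polish space and that $(\theta,t)\mapsto P_{\mathcal M_\theta,t}$ is measurable.

The prior $\Pi$ is hierarchical. Draw $\theta\sim\nu$ and, independently, a positive time $T\sim\pi$. Then draw $f$ from $P_{\mathcal M_\theta,T}$. We assume that $f$ is almost surely continuous on $\overline V$. This holds for the heat kernel and the stable walks, and for Matérn priors when $T>d/2$.

The data $Y^{(n)}=(Y_1,\dots,Y_n)$ follow either model of the introduction. Almost sure statements refer to the joint law of the parameters and the data.

**Theorem 4.** *(a) Assume (IV). Suppose that each unbounded set is the point spectrum of at most countably many $\mathcal M_\theta$. Then, almost surely, the posterior law of $(\theta,T)$ converges weakly to the point mass at the true value.*

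*(b) Assume that (IV) fails. For every Borel set $O\subset\Theta$ with $\nu(O)>0$,*
$$\lim_n\Pi(\theta\in O\mid Y^{(n)})>0\quad\text{almost surely}.$$
*If $T=t$ is deterministic, then for all $n$ and $\nu$,*
$$\mathbb E\,\mathrm{KL}\big(\Pi(\theta\in\cdot\mid Y^{(n)}),\nu\big)\le C(U,V,\Psi,t).$$

The countability condition holds for every countable family, and for every family of geometries with bounded point spectrum, even an infinite-dimensional one. It also holds for rectangular flat tori with fixed axes and unknown side lengths.

*Proof.* The whole sequence $Y^{(\infty)}$ determines $f$. In white noise, average the $Y_i$ against test functions. In regression, average along subsequences of design points that converge to the points of a countable dense set. By martingale convergence, posterior probabilities converge almost surely to conditional probabilities given $Y^{(\infty)}$. This is Doob's argument [8].

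(a) Almost surely $\mathcal S(f)=s(\mathcal M_\theta,T)$. By Theorem 3 and the hypothesis, the level sets of $(\theta,t)\mapsto s(\mathcal M_\theta,t)$ are countable. Conditionally on $\mathcal S(f)$, the pair $(\theta,T)$ thus takes countably many values.

By Theorem 2(a), the corresponding laws of $f$ are mutually singular. Being countably many, they are carried by disjoint sets. So the conditional law of $(\theta,T)$ given $f$ is almost surely a point mass. The posterior probability of each Borel set therefore converges almost surely to its indicator at the true value. Apply this to a countable base of the topology.

(b) By Theorem 2(b), the laws of $Y^{(\infty)}$ given $(\theta,t)$ have the same null sets for all $\theta$. The same holds after integration in $t$. Let $E$ be the set of data sequences for which the limit is zero. Then $\mathbb P(\theta\in O,\ Y^{(\infty)}\in E)=0$. So $E$ is null for some $\theta$, and hence for all $\theta$.

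The expected divergence is the mutual information between $\theta$ and $Y^{(n)}$. By data processing and convexity, it is at most $\sup_{\theta,\theta'}\mathrm{KL}(P_{\mathcal M_\theta,t},P_{\mathcal M_{\theta'},t})$. ∎

**Remark 2.** Theorem 4(a) concerns functions drawn from the prior, and it gives no rate. It does not cover uncountable isospectral families of compact manifolds. For those, we prove only the pairwise statement of Theorem 2(a).

## 7 Walks of finite variation

We now prove Theorem 2(b). Put $m(\omega)=e^{-t\Psi(\omega^2)/2}$. The next lemma, proved in Appendix A, replaces $m$ by a multiplier of finite range with a small *relative* error.

**Lemma 4.** *Suppose that (IV) fails, and let $r>0$. There is a finite symmetric signed measure $\kappa_0$ on $[-r,r]$ whose Fourier transform $m_0$ is positive everywhere and satisfies*
$$|m_0(\omega)-m(\omega)|\le C\,m(\omega)(1+\omega)^{-2d},\qquad\omega\ge0 .$$

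Take $r$ small enough for (W3) to apply to $V$. The ratio $m/m_0$ is continuous, positive and tends to one. So $\gamma=(m/m_0)^2-1$ satisfies
$$0<c\le1+\gamma\le C,\qquad|\gamma(\omega)|\le C(1+\omega^2)^{-d}.$$
All constants in this section depend only on $U,V,\Psi,t$.

For $\psi\in C_c^\infty(V)$, let
$$\tilde\psi=m_0(\sqrt L)\psi=\int C(\tau)\psi\,d\kappa_0(\tau).$$
By (W3), $\tilde\psi$ is supported in $V_r$ and does not depend on the geometry. Let $\mathcal H_0\subset\mathbb L^2(V_r)$ be the closure of the space of these functions. The covariance form of $P_{\mathcal M,t}$ is
$$\|m(\sqrt L)\psi\|^2=\langle(I+S_{\mathcal M})\tilde\psi,\tilde\psi\rangle ,$$
where $S_{\mathcal M}$ is the compression of $\gamma(\sqrt L)$ to $\mathcal H_0$. In particular $c\le I+S_{\mathcal M}\le C$.

Let $u\in\mathbb L^2(\mathcal M)$ and $w=(1+L)^{-d}u$. Interior elliptic estimates in $U$ and the Sobolev embedding give
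$$\sup_{V_r}|w|\le C\big(\|w\|_{\mathbb L^2(U)}+\|u\|_{\mathbb L^2(U)}\big)\le2C\|u\|.$$
So the kernel of $\mathbf 1_{V_r}(1+L)^{-d}$ has rows uniformly bounded in $\mathbb L^2$. Therefore
$$\|S_{\mathcal M}\|_{HS}\le\|\mathbf 1_{V_r}\gamma(\sqrt L)\|_{HS}\le C\|\mathbf 1_{V_r}(1+L)^{-d}\|_{HS}\le C'\mu(V_r)^{1/2}.$$

For two geometries, the operator $S$ of the Feldman–Hájek theorem is unitarily equivalent to
$$(I+S_{\mathcal M})^{-1/2}(S_{\mathcal M'}-S_{\mathcal M})(I+S_{\mathcal M})^{-1/2}.$$
Its Hilbert–Schmidt norm is uniformly bounded, and its eigenvalues are at least $-1+c/C$. The laws are thus equivalent. On that range $s-\log(1+s)\le C''s^2$, so (6) gives the uniform bound. ∎

## 8 Appendix A: Two Fourier lemmas

### 8.1 Proof of Lemma 1

We use Levinson's theorem [16, Chapter VII.A]. Let $\Omega\ge0$ be nondecreasing with $\int_1^\infty\Omega(\omega)\omega^{-2}d\omega=\infty$. Let $\sigma$ be a finite complex measure on $\mathbb R$ with $\int e^{\Omega(|\omega|)}d|\sigma|<\infty$. If the Fourier transform of $\sigma$ vanishes on an interval, then $\sigma=0$.

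Put $\Omega(\omega)=\Psi(\omega^2)/k$, which tends to infinity by (IV). Suppose that a finite signed measure $\sigma_0$ on $[0,\infty)$ annihilates the functions $e^{-\Omega(\omega)}\cos(\tau\omega)$, $0\le\tau\le r$. Levinson's theorem applies to the symmetrization of $e^{-\Omega}\sigma_0$, so $\sigma_0=0$.

By the Hahn–Banach theorem, these functions span a dense subspace of $C_0([0,\infty))$. Since $he^{-\Omega}\in C_0([0,\infty))$, the lemma follows. ∎

### 8.2 Proof of Lemma 4

**Step 1, analyticity away from the origin.** Since $\Psi$ is a Bernstein function, $m(\omega)=\mathbb Ee^{-\omega^2H}$ for a random variable $H\ge0$. So $m$ is the Fourier transform of a symmetric probability measure $\kappa$, whose density away from zero is
$$\kappa(\tau)=\mathbb E\big[\mathbf 1_{H>0}(4\pi H)^{-1/2}e^{-\tau^2/(4H)}\big].$$
If $\zeta\in\mathbb C$ and $|\zeta-\tau|\le|\tau|/4$, then $\operatorname{Re}\zeta^2\ge\tau^2/2$. Hence $\kappa$ extends holomorphically to this disc, with $|\kappa(\zeta)|\le\kappa(\tau/\sqrt2)$. Cauchy's inequalities give
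$$\int_{|\tau|\ge r/2}|\kappa^{(j)}(\tau)|\,d\tau\le\sqrt2\,j!\,(8/r)^j,\qquad j\ge0.\tag{7}$$

**Step 2, a cutoff adapted to $\Psi$.** We use the classical infinite convolution construction [14, Section 1.3]. Put
$$\Omega(\omega)=t\Psi(\omega^2)/2+2d\log(1+\omega),\qquad\omega_j=\Omega^{-1}(j).$$
Since (IV) fails,
$$\sum_{j\ge1}\omega_j^{-1}=\int_0^\infty\lfloor\Omega(\omega)\rfloor\,\omega^{-2}d\omega<\infty .$$
Set $b_j=\omega_{j+j_0}/(2e)$, with $j_0$ so large that $\sum_{j\ge1}b_j^{-1}\le r/8$. The sequence $(b_j)$ increases, so $b_j\ge8j/r$. With $M_j=b_1\cdots b_j$ and $M_0=1$, we have
$$j!\,(8/r)^j\le M_j,\qquad M_iM_{j-i}\le M_j .$$

Let $\chi$ be the convolution of $\mathbf 1_{[-3r/4,3r/4]}$ with all the uniform densities on $[-1/b_j,1/b_j]$, $j\ge1$. It is smooth and even, takes values in $[0,1]$, equals one on $[-r/2,r/2]$ and is supported in $[-r,r]$. Moreover $\|\chi^{(j)}\|_\infty\le M_j$. By (7) and Leibniz' rule,
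$$\big\|((1-\chi)\kappa)^{(j)}\big\|_{\mathbb L^1}\le\sqrt2\,2^jM_j .$$

Let $m_1$ be the Fourier transform of the measure $\chi\kappa$. For $\omega>0$, let $j(\omega)$ be the number of indices $i$ with $2eb_i\le\omega$. Then $j(\omega)\ge\Omega(\omega)-j_0-1$. Integrating by parts $j(\omega)$ times gives
$$|m(\omega)-m_1(\omega)|\le\sqrt2\prod_{i\le j(\omega)}\frac{2b_i}{\omega}\le\sqrt2\,e^{-j(\omega)}\le Ce^{-\Omega(\omega)}.$$
Since $e^{-\Omega(\omega)}=m(\omega)(1+\omega)^{-2d}$, this is the required estimate.

**Step 3, positivity.** By Step 2, $m_1>0$ beyond some $\omega_*$. Choose $j_1$ with $b_{j_1}>\omega_*$, and put
$$m_2(\omega)=\prod_{j>j_1}\Big(\frac{\sin(\omega/b_j)}{\omega/b_j}\Big)^2.$$
This is the Fourier transform of a symmetric probability measure on $[-r/4,r/4]$. It is nonnegative, and positive on $[0,\omega_*]$. Each factor with $j\le j(\omega)$ is at most $e^{-1}$, so $m_2\le Ce^{-\Omega}$. Take $m_0=m_1+cm_2$ with $c$ large enough. ∎

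## 9 Appendix B: Supports and distance functions

We prove Proposition 1. Recall that cut loci are closed and have measure zero. If $z\ne x$ lies outside the cut locus of $x$, then
$$x=\exp_z\big(-\rho(z,x)\nabla_z\rho(z,x)\big).$$
Given two points, we may choose such a $z\in V_0$ for both. So, in any geometry,
$$\text{the restriction of }\rho(\cdot,x)\text{ to }V_0\text{ determines }x.\tag{8}$$

**Step 1, matching the points.** Fix $x\in\mathcal M$, $z_0\in V_0$ and $\varepsilon>0$. Let $u=\mathbf 1_{B(x,\varepsilon)}$, $v=Au$ and $R=\rho(z_0,x)+1$.

The closed ball of centre $z_0$ and radius $R$ in $\mathcal M'$ is compact. Partition it into Borel sets $D_1,\dots,D_N$ of diameter at most $\varepsilon$, and let $D_0$ be its complement. Put $v_j=\mathbf 1_{D_j}v$ and $u_j=A^{-1}v_j$.

Since $u=\sum_ju_j$ and $x\in\operatorname{supp}u$, there is a $j$ with $x\in\operatorname{supp}u_j$. This index is not $0$, because (4) gives $\delta(z_0,u_0)=\delta'(z_0,v_0)\ge R$. Pick $y\in\operatorname{supp}v_j\subset\operatorname{supp}v$. For every $z\in V_0$, (4) gives
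$$\rho'(z,y)\ge\delta'(z,v)=\delta(z,u)\ge\rho(z,x)-\varepsilon,$$
$$\rho'(z,y)-\varepsilon\le\delta'(z,v_j)=\delta(z,u_j)\le\rho(z,x).$$
Let $\varepsilon\to0$. By compactness, there is a point $F(x)\in\mathcal M'$ with
$$\rho'(z,F(x))=\rho(z,x)\qquad\text{for all }z\in V_0.\tag{9}$$

By (8), this point is unique. The same argument for $A^{-1}$ shows that $F$ is a bijection. Taking $x=z$ in (9) shows that $F$ fixes $V_0$. If $x_k\to x$, the sequence $F(x_k)$ is bounded, and each of its limit points satisfies (9). So $F$ is continuous.

**Step 2, $F$ is an isometry.** This is the standard argument with distance coordinates [13, 15]. Fix $x$. Let $O$ be the set of $z\in V_0$ that differ from $x$ and $F(x)$ and lie outside their respective cut loci. It is open and nonempty.

For $z\in O$, the function $\rho'(z,\cdot)$ is smooth near $F(x)$, where its gradient is
$$-\exp_{F(x)}^{-1}(z)\big/\rho'(z,F(x)).$$
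As $z$ ranges over $O$, these gradients fill an open subset of the unit sphere. Choose $z_1,\dots,z_d\in O$ with linearly independent gradients. The functions $\rho'(z_i,\cdot)$ then form a chart at $F(x)$. By (9), the components of $F$ in this chart are the functions $\rho(z_i,\cdot)$, which are smooth near $x$. Thus $F$ is smooth.

Differentiating (9) shows that the adjoint of $dF_x$ maps an open subset of the unit sphere to unit vectors. Two quadratic forms that agree on an open cone are equal, so $dF_x$ is a linear isometry. A bijective local isometry is an isometry.

Finally, $F|_U$ and the inclusion $U\subset\mathcal M'$ are local isometries that agree on $V_0$. Since $U$ is connected, they agree on $U$. ∎

## 10 Appendix C: Recovering the measure

We prove Proposition 2. Put $J=(A^*)^{-1}$, and let $k\in\mathbb L^2(\mu'\otimes\mu)$ be the kernel of $A-J$. The first step is in the spirit of the triangular factorizations of Gohberg and Krein [12].

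**Step 1, $A$ is a multiplication plus a Hilbert–Schmidt operator.** Let $z\in V_0$ and $R>0$. By (4), $A$ maps the functions vanishing on $B(z,R)$ onto the functions vanishing on $B(z,R)$. Taking orthogonal complements, $J$ maps functions carried by $B(z,R)$ to functions carried by $B(z,R)$.

Let $x\ne y$. By (8), there are $z\in V_0$ and a number $R$ strictly between $\rho(z,x)$ and $\rho(z,y)$. Take $v$ supported close to $x$ and $u$ supported close to $y$.

- If $\rho(z,x)<R<\rho(z,y)$, then $\langle Au,v\rangle=0$.
- If $\rho(z,y)<R<\rho(z,x)$, then $\langle Ju,v\rangle=0$, so $\langle Au,v\rangle=\langle(A-J)u,v\rangle$.

Off the diagonal, the Schwartz kernel of $A$ is therefore a function $K$ which locally equals $0$ or $k$. In particular $K\in\mathbb L^2(\mu'\otimes\mu)$. We also write $K$ for the associated Hilbert–Schmidt operator.

The bounded operator $A-K$ satisfies $\langle(A-K)u,v\rangle=0$ whenever $u,v$ have disjoint compact supports. By inner regularity, it commutes with multiplication by the indicator of every Borel set. It is therefore multiplication by a locally bounded function $a$, and
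$$A=a+K .$$
Since $Au=u$ on $V_0$, multiplication by $1-a$ is a compact operator on $\mathbb L^2(V_0)$. So $a=1$ on $V_0$.

**Step 2, the multiplication alone intertwines the Laplacians.** Let $\mathcal P=L_x'-L_y$, acting on functions of $(x,y)$. For $u,v\in C_c^\infty$ and $G(x,y)=v(x)u(y)$, the identity $\langle Au,L'v\rangle=\langle ALu,v\rangle$ reads
$$\int a(x)\,(\mathcal PG)(x,x)\,d\mu'(x)+\iint K(x,y)\,(\mathcal PG)(x,y)\,d\mu'(x)\,d\mu(y)=0.\tag{10}$$
By density of sums of tensor products, (10) holds for every $G\in C_c^\infty(\mathcal M\times\mathcal M)$.

Let $\eta\in C_c^\infty(-1,1)$ equal one near zero, and put
$$G_\varepsilon(x,y)=v(x)u(y)\,\eta\big(\rho(x,y)^2/\varepsilon^2\big).$$
For small $\varepsilon$ this function is smooth. Its support $N_\varepsilon$ has measure $O(\varepsilon^d)$. We claim that
$$|\mathcal PG_\varepsilon|\le C/\varepsilon.\tag{11}$$
There are four kinds of terms.

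- The terms containing $\eta''$ cancel, because $|\nabla_x\rho^2|^2=|\nabla_y\rho^2|^2=4\rho^2$.
- The smooth functions $L_x'\rho^2$ and $L_y\rho^2$ both equal $-2d$ on the diagonal. So $\mathcal P\rho^2=O(\rho)$, and the term $vu\,\eta'\varepsilon^{-2}\mathcal P\rho^2$ is $O(1/\varepsilon)$.
- The terms with one derivative on $u$ or $v$ and one on the cutoff are $O(\rho/\varepsilon^2)=O(1/\varepsilon)$.
- The terms with no derivative on the cutoff are bounded.

This proves (11). By the Cauchy–Schwarz inequality, the double integral in (10) for $G_\varepsilon$ is bounded in absolute value by
$$C\varepsilon^{d/2-1}\|K\|_{\mathbb L^2(N_\varepsilon)} .$$
This tends to zero, because $d\ge2$ and $K$ is square integrable. The first integral does not depend on $\varepsilon$, since the cutoff equals one near the diagonal. Hence
$$\int a\,(u\,L'v-v\,Lu)\,d\mu'=0\qquad\text{for all }u,v\in C_c^\infty.\tag{12}$$

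**Step 3, conclusion.** In (12), take $u=1$ near the support of $v$. This gives $L'a=0$ in the sense of distributions, so $a$ is smooth. A solution of $L'w=0$ on a connected manifold which vanishes on a nonempty open set vanishes everywhere [1]. Applying this to $w=a-1$ gives $a\equiv1$.

Now (12) says that $L'=L$. On the other hand,
$$L'u-Lu=-\nabla\log(d\mu'/d\mu)\cdot\nabla u .$$
So $d\mu'/d\mu$ is constant. It equals one on $V_0$, and therefore $\mu=\mu'$. ∎

## References

1. N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 1957.
2. M. Belishev and Y. Kurylev. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. Partial Differential Equations* 17, 1992.
3. V. Bogachev. *Gaussian Measures*. AMS, 1998.
4. D. Bolin and K. Kirchner. Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli* 29, 2023.
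5. V. Borovitskiy, A. Terenin, P. Mostowsky and M. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. arXiv:2006.10160.
6. I. Castillo, G. Kerkyacharian and D. Picard. Thomas Bayes' walk on manifolds. *Probab. Theory Related Fields* 158, 2014. arXiv:1206.0459.
7. P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12, 1973.
8. J. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. CNRS, 1949.
9. H. Dym and H. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.
10. A. Feizmohammadi and K. Krupchyk. Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723.
11. A. Feizmohammadi, K. Krupchyk and G. Uhlmann. Calderón problem for fractional Schrödinger operators on closed Riemannian manifolds. arXiv:2407.16866.
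12. I. Gohberg and M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
13. T. Helin, M. Lassas, L. Oksanen and T. Saksala. Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.* 116, 2018. arXiv:1609.08022.
14. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
15. A. Katchalov, Y. Kurylev and M. Lassas. *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC, 2001.
16. P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
17. M. Korte-Stapff, T. Karvonen and E. Moulines. Smoothness estimation for Whittle–Matérn processes on closed Riemannian manifolds. arXiv:2401.00510.
18. M. Lassas and L. Oksanen. Inverse problem for the Riemannian wave equation with Dirichlet data and Neumann data on disjoint sets. *Duke Math. J.* 163, 2014.
19. D. Li, W. Tang and S. Banerjee. Inference for Gaussian processes with Matérn covariogram on compact Riemannian manifolds. arXiv:2104.03529.
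20. D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, third edition. Springer, 1999.
21. P. Rosa, V. Borovitskiy, A. Terenin and J. Rousseau. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. arXiv:2309.10918.
22. K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
23. M. Stein. *Interpolation of Spatial Data*. Springer, 1999.
24. D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations* 20, 1995.
25. L. Ylinen. Uniqueness and nonuniqueness in the disjoint data inverse problem: a sharp spectral threshold. arXiv:2610.00871.
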